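\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[mathscr]{euscript}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\T{\mathbb T}
\def\calL{\mathcal L}
\def\one{\mathbf 1}
\def\la{\lambda}
\def\ga{\gamma}
\def\eps{\varepsilon}
\def\Re{\operatorname{Re}}
\def\Im{\operatorname{Im}}

\title[Maximal inequalities and positive systems]{Maximal inequalities and the $H^\infty$-calculus of positive linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $A$ generate a bounded positive $C_0$-semigroup on a Banach function space with order continuous norm. We prove that, on every sector of half-angle $\theta\in(\pi/2,\pi)$,
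\[
|\langle\varphi(-A)f,g\rangle|\le K_\theta\|\varphi\|_\infty\int\sup_{\la>0}\big(\la R(\la,A)|f|\big)\big(\la R(\la,A)^*|g|\big),
\]
where $K_\theta$ depends on $\theta$ only. No contractivity, symmetry or kernel bound is assumed. Hence the maximal ergodic inequalities for the semigroup and its adjoint imply a bounded $H^\infty$-calculus. Conversely, they are necessary for the calculus to remain uniformly bounded when first-order actuators and sensors are attached to the system. For bounded analytic positive semigroups on $L^p$, $1<p<\infty$, that satisfy these inequalities, we show that the Weiss resolvent condition characterizes $L^p$-admissibility of positive control and observation operators, with arbitrary Banach lattices as input and output spaces. We also give conditions under which positive perturbations preserve the calculus. As an application, we obtain a linear weighted $L^2$-estimate for positive semigroups that are contractive on $L^1$ and $L^\infty$.
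\end{abstract}

\maketitle

\section{Introduction}

Consider a linear system
\begin{equation}\label{system}
\dot z(t)=Az(t)+Bu(t),\qquad y(t)=Cz(t),\qquad t>0,
\end{equation}
on a Banach lattice $X$, where $A$ generates a positive semigroup and $B,C$ are positive and unbounded. El Gantouh \cite{El} developed a theory of admissibility, well-posedness and feedback for such systems. His resolvent criteria for admissibility and generation rest on the inverse estimate $\|R(\la,A)x\|\ge c\|x\|$ for $x\ge0$, which is designed for $L^1$-spaces. His theorem on boundary feedback holds on every Banach lattice, but its hypotheses have to be checked on trajectories. The steady states $R(\la,A)f$, $\la>0$, are much easier to estimate than trajectories. It is therefore natural to ask how much of the dynamics of a positive system they determine.

For parabolic systems, the passage from resolvents to trajectories is made by the $H^\infty$-calculus. On a Hilbert space, for example, a bounded calculus makes admissibility equivalent to the resolvent condition of Weiss \cite{LM}. Positive \emph{contraction} semigroups on $L^p$, $1<p<\infty$, have a bounded calculus, by dilation and transference; see \cite{HP} and \cite[Chapter 10]{HNVW}. However, positive feedback need not preserve contractivity. Positivity alone is not enough either: Fackler \cite{Fa} constructed positive analytic semigroups on $\ell^p(\ell^q)$, $p\ne q$, without maximal regularity.

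We show that contractivity can be replaced by a condition that involves only the size of the steady states. The paper has three aims:
\begin{itemize}
\item[(1)] to bound the functional calculus of a resolvent positive operator by its steady states and those of its adjoint;
\item[(2)] to characterize admissible positive control and observation operators of parabolic systems by resolvent estimates;
\item[(3)] to determine when the calculus survives positive interconnections.
\end{itemize}
We describe the results in this order.

(1) Let $A$ generate a bounded positive semigroup on a Banach function space with order continuous norm. Our main result, Theorem \ref{main}, states that
\begin{equation}\label{intro}
|\langle\varphi(-A)f,g\rangle|\le K_\theta\|\varphi\|_{H^\infty(\Sigma_\theta)}\int\sup_{\la>0}\big(\la R(\la,A)|f|\big)\big(\la R(\la,A)^*|g|\big)
\end{equation}
for $\pi/2<\theta<\pi$. The constant depends neither on the space nor on $A$, and not even on the bound of the semigroup. Say that $A$ has property (M) if both the semigroup and its adjoint satisfy the maximal ergodic inequality. By \eqref{intro}, property (M) implies a bounded $H^\infty$-calculus (Corollary \ref{calculus}).

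(2) Let the semigroup be positive and bounded analytic on $L^p$, $1<p<\infty$, and have property (M). Then positive operators $B$ and $C$ are infinite-time $L^p$-admissible if and only if $\la^{1/p}R(\la,A_{-1})B$ and $\la^{1/p'}CR(\la,A)$, respectively, are bounded for $\la>0$ (Theorem \ref{weiss}). The input and output spaces are arbitrary Banach lattices. Without positivity of $B$ and $C$, this statement is false for every $p\neq2$.

(3) Property (M) is also necessary in the following sense. It holds if and only if the calculus is uniformly bounded over all systems obtained by attaching a first-order actuator and sensor at each point (Theorem \ref{iff}). Under a spectral radius condition, and up to a shift of the generator, (M) is preserved by positive relatively bounded perturbations and by positive perturbations with values in $X_{-1}$. On $L^p$ the same is true for positive boundary feedback that satisfies the Weiss conditions (Theorem \ref{perturbation}).

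We now discuss earlier work. Weis \cite{We} used the two maximal inequalities to prove $R$-sectoriality for positive analytic contraction semigroups, and we borrow his argument to reduce the angle of the calculus. In general, $R$-sectoriality does not imply a bounded calculus; on Hilbert spaces every sectorial operator has it. For the Hilbert transform on lattice-valued spaces, the passage from two maximal inequalities to a singular integral goes back to Bourgain \cite{Bo}.

Estimate \eqref{intro} is an analogue of sparse domination for Calder\'on--Zygmund operators and martingale transforms \cite{Le,La}, written with a bisublinear maximal function as in \cite{CDO}. The sparse bounds for functional calculi in \cite{BFP} require a doubling metric measure space and off-diagonal estimates, and they assume boundedness on $L^2$. Here there is no metric, and boundedness is a conclusion. The closest result without geometry that we know is the weighted estimate of Domelevo, Kriegler and Petermichl \cite{DKP} for symmetric submarkovian semigroups. Our proof uses Garsia's argument for Hopf's maximal lemma \cite{Ga} and a concavity argument in the spirit of the Bellman function method \cite{NTV}. For admissibility of positive systems, mainly in the limit cases $p=1,\infty$, see \cite{AGPS}. For $L^p$-admissibility of parabolic systems without positivity see \cite{PS}, and for generation under positive perturbations see \cite{AR,BJVW,BE}.

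Section \ref{Sec2} contains the proof of \eqref{intro}. Admissibility is treated in Section \ref{Sec3}, and interconnections and perturbations in Section \ref{Sec4}. Section \ref{Sec5} gives an application to weighted state spaces.

\medskip
\textbf{Notations and preliminaries.} Throughout, $X$ is a complex Banach function space with order continuous norm over a $\sigma$-finite measure space $\Omega$. Its dual $X'$ is again a function space, with pairing $\langle f,g\rangle=\int fg$, and adjoints refer to this pairing. Suprema are lattice suprema of $[0,\infty]$-valued measurable functions, and $0/0:=0$. We write $p'$ for the conjugate exponent, $r(\cdot)$ for the spectral radius, and $A_{-1}$ for the extension of $A$ to the extrapolation space $X_{-1}$. Every positive operator $S$ satisfies
\begin{equation}\label{CS}
S\sqrt{xy}\le\sqrt{Sx\cdot Sy},\qquad x,y\ge0,
\end{equation}
because $2\sqrt{xy}=\inf_t(tx+y/t)$, where $t$ runs through the positive rationals.

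We write $A\in\mathcal P(X)$ if $A$ is densely defined, $(0,\infty)\subset\rho(A)$, and the operators
\[
G(\la):=\la R(\la,A),\qquad\la>0,
\]
are positive and uniformly bounded. Generators of bounded positive $C_0$-semigroups belong to this class. If $A\in\mathcal P(X)$, then $G(\la)\to I$ strongly as $\la\to\infty$, and $\sigma(A)\subset\{\Re z\le0\}$; see \cite[Section 3.11]{ABHN}. Hence
\begin{equation}\label{taylor}
R(z,A)=\sum_{n\ge0}(\nu-z)^nR(\nu,A)^{n+1},\qquad|\nu-z|<\nu.
\end{equation}
It follows that $|R(z,A)x|\le R(\nu-|\nu-z|,A)|x|$. Letting $\nu\to\infty$ gives
\begin{equation}\label{dom}
|R(z,A)x|\le R(\Re z,A)|x|,\qquad\Re z>0.
\end{equation}
In particular, $-A$ is sectorial of angle at most $\pi/2$.

Let $\Sigma_\theta:=\{z\ne0:|\arg z|<\theta\}$. The space $H_0^\infty(\Sigma_\theta)$ consists of the holomorphic functions on $\Sigma_\theta$ that are $O(\min\{|z|,|z|^{-1}\}^\eps)$ for some $\eps>0$. For such $\varphi$,
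\begin{equation}\label{cauchy}
\varphi(-A):=\frac1{2\pi i}\int_{\partial\Sigma_{\theta'}}\varphi(z)(z+A)^{-1}\,dz,
\end{equation}
where $\theta'$ lies between the angle of sectoriality and $\theta$. The $H^\infty(\Sigma_\theta)$-calculus of $-A$ is \emph{bounded} if $\|\varphi(-A)\|\le K\|\varphi\|_\infty$ for all these $\varphi$. We refer to \cite{HNVW} for this calculus and for $R$-boundedness.

\section{Domination of the functional calculus}\label{Sec2}

Let $A\in\mathcal P(X)$. For $f\in X$ and $g\in X'$ put
\[
\Pi(f,g):=\sup_{\la>0}\big(G(\la)|f|\big)\big(G(\la)^*|g|\big).
\]
Up to the end of Proposition \ref{square}, $K$ denotes absolute constants. All statements up to that point remain true, with the same proofs, when $(X,G(\la))$ and $(X',G(\la)^*)$ are exchanged. Indeed, the density of $D(A)$ is used only through the symmetric property $\langle G(\la)f,g\r\rangle\to\langle f,g\rangle$ as $\la\to\infty$.

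We begin with a resolvent form of Hopf's lemma.

\begin{lemma}\label{hopf}
Let $\mu\ge0$, and let $\ell\in X'_+$ satisfy $(\nu-\mu)R(\nu,A)^*\ell\le\ell$ for all $\nu>\mu$. Let $f,h\in X_+$, let $\Lambda\subset(\mu,\infty)$ be finite, and put $E:=\bigcup_{\la\in\Lambda}\{G(\la)f>G(\la)h\}$. Then $\int_Eh\ell\le\int f\ell$.
\end{lemma}

\begin{proof}
Fix $\nu>\max\Lambda$. Put $S:=(\nu-\mu)R(\nu,A)$, $\phi:=S(f-h)$, $s_0:=0$ and $s_n:=\sum_{k<n}S^k\phi$. For $\la\in\Lambda$ and $\varrho:=(\nu-\la)/(\nu-\mu)\in(0,1)$, formula \eqref{taylor} gives
\[
(\nu-\mu)R(\la,A)(f-h)=\sum_{n\ge0}\varrho^nS^n\phi=(1-\varrho)\sum_{n\ge0}\varrho^ns_{n+1}.
\]
Thus $E\subset F:=\bigcup_nF_n$, where $F_n:=\{t_n>0\}$ and $t_n:=\max_{0\le k\le n}s_k$. Following \cite{Ga}, we note that $t_n\le\phi+St_n$ on $F_n$. Hence $\one_{F_n}\phi\ge t_n-St_n$ everywhere, and $\int_{F_n}\phi\ell\ge0$. Since $F_n$ increases to $F$,
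\[
\int_E(Sh)\ell\le\int_F(Sh)\ell\le\int(Sf)\ell\le\int f\ell .
\]
Now let $\nu\to\infty$.
\end{proof}

Fix $s\in[1,2]$, $f\in X_+$ and $g\in X'_+$. For $j\in\Z$ put $\la_j:=s2^j$ and $G_j:=G(\la_j)$. For $i<j$ and $\eps=2^{i-j}$, the resolvent identity reads
\begin{equation}\label{res}
G_i=\eps G_j+(1-\eps)G_iG_j .
\end{equation}
By positivity,
\begin{equation}\label{res2}
G_j\le\eps^{-1}G_i,\qquad G_i-\eps G_j\le G_iG_j\le(1-\eps)^{-1}G_i\le2G_i .
\end{equation}
We define
\[
u_j:=G_jf,\qquad p_j:=G_jG_{j+1}f,\qquad d_j:=p_{j+1}-p_j,\qquad\beta_j:=d_j^2/u_j .
\]
A direct computation gives
\[
d_j=\psi(-A/\la_j)f,\qquad\psi(z):=\frac{6z}{(1+z)(2+z)(4+z)} .
\]
From \eqref{res} and the identity $\psi(z)/\psi(z/2)=\frac14+\frac74(1+z)^{-1}$ we obtain
\begin{equation}\label{rec}
p_j=\tfrac14p_{j+1}+\tfrac34G_jp_{j+1},\qquad d_j=\tfrac14d_{j+1}+\tfrac74G_jd_{j+1}.
\end{equation}
In particular, $-p_j\le d_j\le3p_j$. Since $p_j\le2u_j$, we have $\beta_j\le36u_j$.

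Fix an integer $N\ge1$. For $j\le N$ put
\[
e_j:=\beta_ju_j^{-1/2},\qquad b_j:=1+u_j^{-1/2}\sum_{k=j}^Ne_k .
\]
The function $b_j$ measures the oscillation at frequencies above $\la_j$. The next lemma is the key step. It says that points where this oscillation is large contribute little at the next lower frequency.

\begin{lemma}\label{key}
For $i<N$ we have
\[
\beta_i\le\tfrac14\beta_{i+1}+KG_i(\beta_{i+1}/b_{i+1}).
\]
\end{lemma}

\begin{proof}
Put $h:=u_{i+1}$. We first prove that
\begin{equation}\label{carleson}
G_i(hb_{i+1})\le Ku_i .
\end{equation}
For $-1\le x\le3$ we have $\sqrt{1+x}\le1+x/2-x^2/18$ and $\sqrt{1-x/3}\le1-x/6$. By \eqref{rec}, $p_{j+1}=p_j+d_j$ and $G_jp_{j+1}=p_j-d_j/3$. We take $x=d_j/p_j$ and use $p_j^{3/2}\le3u_j^{3/2}$ to get
\begin{equation}\label{concave}
\tfrac14\sqrt{p_{j+1}}+\tfrac34\sqrt{G_jp_{j+1}}+\tfrac1{216}e_j\le\sqrt{p_j}.
\end{equation}
Let $j\ge i+2$ and $\eps:=2^{i-j}\le1/4$. Put $q_j:=\sqrt{hp_j}$ and $r_j:=\sqrt{h\,G_jp_{j+1}}$. By \eqref{res2} and \eqref{rec},
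\[
h\le2u_i,\quad G_ih\le2u_i,\quad G_ip_j\le4u_i,\quad G_jh\le\frac h{1-2\eps},\quad G_jp_{j+1}\le\frac{8u_i}{3\eps}.
\]
Together with \eqref{CS}, these inequalities give
\[
G_iq_j\le3u_i,\qquad(1-2\eps)G_jq_{j+1}\le r_j\le3\eps^{-1/2}u_i .
\]
Using $G_iG_j\ge G_i-\eps G_j$, we obtain
\[
G_ir_j\ge(1-2\eps)G_iG_jq_{j+1}\ge(1-2\eps)G_iq_{j+1}-\eps r_j\ge G_iq_{j+1}-6\eps^{1/2}u_i .
\]
Now multiply \eqref{concave} by $\sqrt h$ and apply $G_i$. This yields
\[
\tfrac1{216}G_i(\sqrt h\,e_j)\le G_iq_j-G_iq_{j+1}+\tfrac92\,2^{(i-j)/2}u_i .
\]
The sum of the right-hand sides over $i+2\le j\le N$ is at most $Ku_i$. Since
\[
hb_{i+1}=h+\beta_{i+1}+\sum_{j=i+2}^N\sqrt h\,e_j
\]
and $\beta_{i+1}\le36h$, this proves \eqref{carleson}.

We have $d_{i+1}^2=(hb_{i+1})(\beta_{i+1}/b_{i+1})$. Hence \eqref{CS} and \eqref{carleson} give
\[
(G_id_{i+1})^2\le Ku_i\,G_i(\beta_{i+1}/b_{i+1}).
\]
By \eqref{rec}, $d_i^2\le\frac18d_{i+1}^2+\frac{49}8(G_id_{i+1})^2$. Moreover, $d_{i+1}^2\le2u_i\beta_{i+1}$. Division by $u_i$ completes the proof.
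\end{proof}

On the dual side we put
\[
v_j:=G_j^*g,\qquad\ga_j:=\sum_{n\ge1}3^{-n}v_{j-n},
\]
and, for $j\le N$,
\[
\bar\ga_j:=\max_{j\le k\le N}\ga_k,\qquad\tilde\ga_j:=\sqrt{\ga_j\bar\ga_j}.
\]
The definition and \eqref{res2} give
\begin{equation}\label{gamma}
3\ga_{j+1}=v_j+\ga_j,\qquad v_j\le6\ga_j,\qquad G_k^*\ga_j\le2\ga_j\quad(k\ge j).
\end{equation}
Since $u_j\le2^nu_{j-n}$, we also have
\begin{equation}\label{product}
u_j\ga_j\le2\,\Pi(f,g).
\end{equation}

\begin{lemma}\label{dual}
For $j<N$ we have $\tilde\ga_j\le3\tilde\ga_{j+1}$ and $G_j^*\tilde\ga_j\le30\ga_{j+1}$.
\end{lemma}

\begin{proof}
By \eqref{gamma}, $\ga_j\le3\ga_{j+1}$, and hence $\bar\ga_j\le3\bar\ga_{j+1}$. This gives the first inequality.

By \eqref{gamma} again, $\ga_{k+1}\le\max\{v_k,\ga_k\}$, so that $\bar\ga_j\le\max\{6\ga_j,v_{j+1},\dots,v_N\}$. For $t\ge6$ it follows that
\[
\{\bar\ga_j>t\ga_j\}\subset\bigcup_{j<k\le N}\big\{G_k^*g>G_k^*(t\ga_j/2)\big\}.
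\]
Let $x\in X_+$, $\ell:=G_jx$ and $a:=\langle x,\ga_j\rangle$. By the resolvent identity, $(\nu-\la_j)R(\nu,A)\ell\le\ell$ for $\nu>\la_j$. The adjoint version of Lemma \ref{hopf}, with $\mu=\la_j$, therefore gives
\[
\int_{\{\bar\ga_j>t\ga_j\}}\ga_j\ell\le\frac2t\langle x,v_j\rangle\le\frac{12a}t,\qquad t\ge6 .
\]
Moreover, $\int\ga_j\ell\le2a$. Consequently,
\[
\langle x,G_j^*\tilde\ga_j\rangle=\int(\bar\ga_j/\ga_j)^{1/2}\ga_j\ell\le2\sqrt6\,a+\int_{\sqrt6}^\infty\frac{12a}{t^2}\,dt\le10a .
\]
Thus $G_j^*\tilde\ga_j\le10\ga_j\le30\ga_{j+1}$.
\end{proof}

The two lemmas combine to give a square function estimate.

\begin{proposition}\label{square}
We have $\displaystyle\sum_{j\in\Z}\int\beta_j\ga_j\le K\int\Pi(f,g)$.
\end{proposition}

\begin{proof}
Write $\Pi:=\Pi(f,g)$ and $J:=\int\Pi$, and assume that $J<\infty$. The number
\[
I_N:=\sum_{|j|\le N}\int\beta_j\tilde\ga_j
\]
is finite, because $\beta_j\in X$ and $\tilde\ga_j\in X'$. Since $\tilde\ga_N=\ga_N$, the term $j=N$ is at most $72J$, by \eqref{product}. To the other terms we apply Lemmas \ref{key} and \ref{dual}. With an absolute constant $K_1\ge1$, we obtain
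\begin{equation}\label{absorb}
I_N\le72J+\tfrac34I_N+K_1\int\sum_{|j|\le N}\frac{\beta_j\ga_j}{b_j}.
\end{equation}

We estimate the last sum at a fixed point of $\Omega$, discarding the indices with $\beta_j\ga_j=0$. Put $W_j:=b_j(\bar\ga_j/\ga_j)^{1/2}$. If $W_j>8K_1$, then
\[
\frac{\beta_j\ga_j}{b_j}=\frac{\beta_j\tilde\ga_j}{W_j}\le\frac{\beta_j\tilde\ga_j}{8K_1}.
\]
If there are indices with $W_j\le8K_1$, let $i$ be the smallest one. Using \eqref{product} twice, we find
\begin{align*}
\sum_{j=i}^N\beta_j\ga_j=\sum_{j=i}^Ne_j\sqrt{u_j\ga_j}\,\sqrt{\ga_j}
&\le\sqrt{2\Pi}\,\sqrt{\bar\ga_i}\;b_i\sqrt{u_i}\\
&=\sqrt{2\Pi}\;W_i\sqrt{u_i\ga_i}\le16K_1\Pi .
\end{align*}
Since $b_j\ge1$, inequality \eqref{absorb} becomes $I_N\le(72+16K_1^2)J+\frac78I_N$. Thus $I_N\le KJ$. Finally, $\ga_j\le\tilde\ga_j$, and we let $N\to\infty$.
\end{proof}

We now come to the main result.

\begin{theorem}\label{main}
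For every $\theta\in(\pi/2,\pi)$ there is a constant $K_\theta$, depending only on $\theta$, with the following property. If $X$ is a Banach function space with order continuous norm and $A\in\mathcal P(X)$, then
\[
|\langle\varphi(-A)f,g\rangle|\le K_\theta\|\varphi\|_\infty\int\Pi(f,g)
\]
for all $\varphi\in H_0^\infty(\Sigma_\theta)$, $f\in X$ and $g\in X'$.
\end{theorem}

\begin{proof}
We may assume that $\|\varphi\|_\infty=1$. Splitting $f$ and $g$ into four positive parts each, we may also assume that $f,g\ge0$. The counterparts of $d_j,\beta_j,\ga_j$ under the exchange of $X$ and $X'$ are
\[
d_j':=\psi(-A/\la_j)^*g,\qquad\beta_j':=(d_j')^2/v_j,\qquad\ga_j':=\sum_{n\ge1}3^{-n}u_{j-n}.
\]
The integral $c:=\int_0^\infty\psi(z/\la)^5\,d\la/\la$ is independent of $z\in\Sigma_\theta$, and it is positive. Put $\varphi_j(z):=\varphi(z)\psi(z/\la_j)^3$, and recall that $\la_j=s2^j$. Fubini's theorem in \eqref{cauchy} and the multiplicativity of the calculus give
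\begin{equation}\label{repro}
\langle\varphi(-A)f,g\rangle=\frac1c\int_1^2\sum_{j\in\Z}\langle\varphi_j(-A)d_j,d_j'\rangle\,\frac{ds}s .
\end{equation}

We compute $\varphi_j(-A)$ by \eqref{cauchy} with $\theta'=\theta/2+\pi/4$. Consider the part of the contour on which $\la_{j+n}\le-\Re z<\la_{j+n+1}$. Its length is at most $K_\theta\la_{j+n}$. On this part $|\varphi_j(z)|\le K_\theta8^{-|n|}$, and $|(z+A)^{-1}x|\le R(\la_{j+n},A)|x|$ by \eqref{dom}. Hence
\[
|\varphi_j(-A)x|\le K_\theta\sum_{n\in\Z}8^{-|n|}G_{j+n}|x|,\qquad x\in X .
\]
Next, $|d_j|=\sqrt{\beta_ju_j}$ and $|d_j'|=\sqrt{\smash[b]{\beta_j'v_j}}$. By \eqref{CS} and the inequality between the geometric and arithmetic means,
\[
2\langle G_{j+n}|d_j|,|d_j'|\rangle\le\langle\beta_j,G_{j+n}^*v_j\rangle+\langle G_{j+n}u_j,\beta_j'\rangle .
\]
For $n\ge0$ we have $G_{j+n}^*v_j\le12\ga_j$, by \eqref{gamma}. For $n<0$ we have $G_{j+n}^*v_j\le2v_{j+n}\le2\cdot3^{|n|}\ga_j$. The same bounds hold for $G_{j+n}u_j$ in terms of $\ga_j'$. Summing over $n$, we get
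\[
|\langle\varphi_j(-A)d_j,d_j'\rangle|\le K_\theta\int(\beta_j\ga_j+\beta_j'\ga_j').
\]
We insert this into \eqref{repro} and apply Proposition \ref{square} and its adjoint version.
\end{proof}

\begin{definition}\label{defM}
An operator $A\in\mathcal P(X)$ has \emph{property} (M) if there are constants $\kappa,\kappa'$ such that
\[
\Big\|\max_{\la\in\Lambda}G(\la)f\Big\|_X\le\kappa\|f\|_X,\qquad
\Big\|\max_{\la\in\Lambda}G(\la)^*g\Big\|_{X'}\le\kappa'\|g\|_{X'}
\]
for all finite sets $\Lambda\subset(0,\infty)$ and all $f\in X_+$, $g\in X'_+$.
\end{definition}

By duality, (M) implies that
\begin{equation}\label{sums}
\Big\|\sum_kG(t_k)^*g_k\Big\|\le\kappa\Big\|\sum_kg_k\Big\|,\qquad
\Big\|\sum_kG(t_k)f_k\Big\|\le\kappa'\Big\|\sum_kf_k\Big\|
\end{equation}
for finitely many $t_k>0$, $g_k\in X'_+$ and $f_k\in X_+$.

\begin{remark}
Let $A$ generate a bounded positive semigroup $\T=(T(t))_{t\ge0}$. Then $t^{-1}\int_0^tT(\tau)\,d\tau\le e\,G(1/t)$, and each $G(\la)$ is an average of these Ces\`aro means. Thus (M) is exactly the maximal ergodic inequality for $\T$ and $\T^*$. By Akcoglu's theorem \cite{Ak}, it holds for positive contraction semigroups on $L^p$, $1<p<\infty$. Unlike contractivity, it passes from $\T$ to every $C_0$-semigroup with $0\le S(t)\le cT(t)$, whatever the constant $c$. It also passes from $A$ to $A-\omega$ for $\omega>0$.
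\end{remark}

\begin{corollary}\label{calculus}
Let $A\in\mathcal P(X)$ have property {\rm(M)}.
\begin{itemize}
\item[(i)] For $\pi/2<\theta<\pi$ and $\varphi\in H_0^\infty(\Sigma_\theta)$ we have $\|\varphi(-A)\|\le K_\theta\kappa\kappa'\|\varphi\|_\infty$.
\item[(ii)] If $X=L^q$ with $1<q<\infty$, and $A$ generates a bounded analytic semigroup, then $-A$ has a bounded $H^\infty(\Sigma_\theta)$-calculus for some $\theta<\pi/2$.
\end{itemize}
\end{corollary}

\begin{proof}
(i) By monotone convergence, $\int\Pi(f,g)\le\kappa\kappa'\|f\|\|g\|$.

(ii) A bounded $H^\infty$-calculus is bounded on every sector whose angle exceeds the angle of $R$-sectoriality \cite[Proposition 5.1]{KW}. So it suffices to show that this angle is less than $\pi/2$. This is automatic for $q=2$. For $q\ne2$ we argue as in \cite{We}. Given $t_1,\dots,t_n>0$, put
\[
\mathcal N(\zeta):=\operatorname{diag}\big(t_ke^\zeta R(t_ke^\zeta,A)\big)_{k\le n}.
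\]
The following bounds are uniform in $n$ and the $t_k$. By analyticity, $\mathcal N(\zeta)$ is bounded on $L^q(\ell^q_n)$ for $|\Im\zeta|\le\pi/2+\delta$, with some $\delta>0$. By \eqref{dom}, (M) and \eqref{sums}, it is bounded on $L^q(\ell_n^\infty)$ and on $L^q(\ell_n^1)$ for $|\Im\zeta|\le\pi/2-\eta$, for each $\eta\in(0,\pi/2)$. Write $1/2=(1-\vartheta)/q+\vartheta/q_1$ with $q_1\in\{1,\infty\}$ and $0<\vartheta<1$. Stein's interpolation theorem gives a bound on $L^q(\ell_n^2)$ for
\[
|\Im\zeta|=\pi/2+(1-\vartheta)\delta-\vartheta\eta .
\]
For small $\eta$ this angle exceeds $\pi/2$. Hence $zR(z,A)$ is $R$-bounded on the boundary of the corresponding sector, and by Poisson's formula also inside it.
\end{proof}

\section{Admissible positive control and observation operators}\label{Sec3}

In this section $X=L^q(\Omega)$ with $1<q<\infty$, and $U,Y$ are Banach lattices. Positivity of $C\in\calL(D(A),Y)$ and $B\in\calL(U,X_{-1})$ amounts to positivity of $CR(\la,A)$ and $R(\la,A_{-1})B$ for all $\la>0$. For $1<p<\infty$ we consider the Weiss conditions
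\begin{align}
\sup_{\la>0}\la^{1/p'}\|CR(\la,A)\|&<\infty,\label{WC}\\
\sup_{\la>0}\la^{1/p}\|R(\la,A_{-1})B\|&<\infty.\label{WB}
\end{align}
From now on $s=1$, so that $G_j=G(2^j)$. We put
\[
C_j:=2^{j/p'}CR(2^j,A),\qquad B_j:=2^{j/p}R(2^j,A_{-1})B .
\]
The Weiss conditions bound these operators one at a time. Positivity and (M) turn this into a joint bound. The effect is similar to that behind Wolff's inequality in potential theory \cite{HW}.

\begin{lemma}\label{embedding}
Let $A\in\mathcal P(X)$ have property {\rm(M)}.
\begin{itemize}
\item[(i)] If $q\le p<\infty$ and $C$ is positive and satisfies \eqref{WC}, then $x\mapsto(C_jx)_j$ is bounded from $X$ to $\ell^p(\Z;Y)$.
\item[(ii)] If $1<p\le q$ and $B$ is positive and satisfies \eqref{WB}, then $(\xi_j)_j\mapsto\sum_jB_j\xi_j$ is bounded from $\ell^p(\Z;U)$ to $X$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (ii) follows from (i), applied to $A^*$ and $B^*$ on $L^{q'}$ with exponent $p'$. To prove (i), normalize so that $\|C_j\|\le1$ for all $j$. Let $K_N\le N$ be the best constant in
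\[
\Big\|\sum_jC_j^*y_j\Big\|_{q'}\le K_N\Big(\sum_j\|y_j\|^{p'}\Big)^{1/p'}
\]
for sequences in $Y'_+$ with at most $N$ nonzero terms. By duality and positivity, it suffices to bound $K_N$ independently of $N$.

Take such a sequence with $\ell^{p'}$-norm one, and put $\phi_j:=C_j^*y_j$. By \eqref{res} and \eqref{res2}, for $n\ge1$ and $k>i$,
\begin{equation}\label{Cj}
C_j\le2^{-n/p'}C_{j+n}+C_jG_{j+n},\qquad C_kG_i\le2^{1-(k-i)/p}C_i .
\end{equation}
Fix $m>n$, and put $\chi_j:=(\phi_j-\sum_{l\ge m}\phi_{j+l})_+$. Then
\[
\chi_j\le\max_{k\ge j}\phi_k-\max_{k\ge j+m}\phi_k,
\]
so that $\sum_j\chi_j\le m\max_k\phi_k$. Since $p'\le q'$, we have $\|\max_k\phi_k\|_{q'}\le1$. From \eqref{Cj} and $\phi_j\le\chi_j+\sum_{l\ge m}\phi_{j+l}$ we obtain
\[
\phi_j\le2^{-n/p'}C_{j+n}^*y_j+G_{j+n}^*\chi_j+\sum_{l\ge m}2^{1-(l-n)/p}C_{j+n}^*y_{j+l}.
\]
We sum over $j$, take norms and use \eqref{sums}. This gives
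\[
K_N\le2^{-n/p'}K_N+\kappa m+K_N\sum_{l\ge m}2^{1-(l-n)/p}.
\]
Choose first $n$ and then $m$, depending only on $p$, so that both coefficients of $K_N$ on the right are at most $1/4$. Then $K_N\le2\kappa m$.
\end{proof}

Recall that $C$ is \emph{infinite-time $L^p$-admissible} if $\|CT(\cdot)x\|_{L^p(\R_+;Y)}\le K\|x\|$ for all $x\in D(A)$. The operator $B$ is infinite-time $L^p$-admissible if $\|\int_0^\infty T_{-1}(t)Bu(t)\,dt\|_X\le K\|u\|_{L^p(\R_+;U)}$ for all compactly supported step functions $u$.

\begin{theorem}\label{weiss}
Let $A$ generate a bounded analytic positive semigroup $\T$ on $L^q(\Omega)$, $1<q<\infty$, and have property {\rm(M)}. Let $U,Y$ be Banach lattices.
\begin{itemize}
\item[(i)] For $q\le p<\infty$, a positive $C\in\calL(D(A),Y)$ is infinite-time $L^p$-admissible if and only if \eqref{WC} holds.
\item[(ii)] For $1<p\le q$, a positive $B\in\calL(U,X_{-1})$ is infinite-time $L^p$-admissible if and only if \eqref{WB} holds.
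\end{itemize}
\end{theorem}

\begin{proof}
Both conditions are necessary, by the Laplace transform and H\"older's inequality. Sufficiency in (ii) follows from (i), applied to $A^*$ and $B^*$. So assume \eqref{WC}, and let $x\in D(A)$. For $1\le\tau\le2$ put
\[
x_j:=(I-2^{-j}A)T(\tau2^{-j})x=G_jx+\eta_\tau(-2^{-j}A)x,
\]
where $\eta_\tau(z):=(1+z)e^{-\tau z}-(1+z)^{-1}$. Let $\theta<\pi/2$ be as in Corollary \ref{calculus}(ii). Then $\sum_j|\eta_\tau(2^{-j}z)|$ is bounded on $\Sigma_\theta$, uniformly in $\tau$. The bounded calculus and Khintchine's inequality give
\[
\Big\|\Big(\sum_j|\eta_\tau(-2^{-j}A)x|^2\Big)^{1/2}\Big\|_q\le K\|x\|_q .
\]
Together with (M), this shows that $\bar x_\tau:=\sup_j|x_j|$ satisfies $\|\bar x_\tau\|_q\le K'\|x\|_q$, uniformly in $\tau$. Since $T(\tau2^{-j})x=G_jx_j$ and $C_j=2^{-j/p}CG_j$ is positive,
\[
\int_0^\infty\|CT(t)x\|^p\,dt=\int_1^2\sum_j\|C_jx_j\|^p\,d\tau\le\int_1^2\sum_j\|C_j\bar x_\tau\|^p\,d\tau .
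\]
Lemma \ref{embedding} completes the proof.
\end{proof}

\begin{remark}
For $p=q=2$, the operators $B$ and $C$ need not be positive: combine Corollary \ref{calculus}(ii) with Le Merdy's theorem \cite{LM}. For $p=q\ne2$ their positivity cannot be dropped. Indeed, if $A=\Delta$ on $L^p(\R^d)$, then $C=(-\Delta)^{1/p}$ satisfies \eqref{WC}. Its admissibility means that $L^p\subset\dot B^0_{p,p}$, which is false for $p<2$. By duality, (ii) fails without positivity for $p=q>2$.
\end{remark}

\section{Positive interconnections and perturbations}\label{Sec4}

We return to a general space $X$ and an operator $A\in\mathcal P(X)$. Let $a:\Omega\to(0,\infty)$ be measurable with finitely many values. We attach to $A$ an actuator and a sensor, both with relaxation rate $a$:
\[
\dot v=-av,\qquad\dot z=Az+av,\qquad\dot y=a(z-y).
\]
This system is governed by the operator
\[
\mathcal A_a:=\begin{pmatrix}-a&0&0\\a&A&0\\0&a&-a\end{pmatrix},\qquad D(\mathcal A_a):=X\times D(A)\times X,
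\]
on $X^3$, which we equip with the sum norm.

\begin{theorem}\label{iff}
Let $A\in\mathcal P(X)$ and $\pi/2<\theta<\pi$. The following assertions are equivalent:
\begin{itemize}
\item[(i)] $A$ has property {\rm(M)}.
\item[(ii)] The operators $-\mathcal A_a$ have a bounded $H^\infty(\Sigma_\theta)$-calculus, with a bound independent of $a$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $m_\la:=a/(\la+a)$. Then
\begin{equation}\label{cascade}
\la R(\la,\mathcal A_a)=\begin{pmatrix}1-m_\la&0&0\\G(\la)m_\la&G(\la)&0\\m_\la G(\la)m_\la&m_\la G(\la)&1-m_\la\end{pmatrix}.
\end{equation}
Each entry is positive and is dominated by $I$ or by $G(\la)$. Hence $\mathcal A_a\in\mathcal P(X^3)$. If (i) holds, then $\mathcal A_a$ has property (M) with constants independent of $a$, and Corollary \ref{calculus} gives (ii).

Conversely, assume (ii). Let $(E_j)$ be a measurable partition of $\Omega$, indexed by a finite subset of $\Z$, and take $a:=\sum_j2^j\one_{E_j}$. The functions
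\[
\varphi_\eps(z):=\sum_j\eps_j\Big(\frac{2^{j+1}}{2^{j+1}+z}-\frac{2^j}{2^j+z}\Big),\qquad\eps_j=\pm1,
\]
belong to $H_0^\infty(\Sigma_\theta)$ and are bounded by a constant depending only on $\theta$. Thus $\|\varphi_\eps(-\mathcal A_a)\|\le K$, where $K$ is independent of the signs and of the partition. We multiply the entries $(2,2)$ and $(3,2)$ of $\varphi_\eps(-\mathcal A_a)$ on the left by $\sum_i\eps_i\one_{E_i}$ and average over all signs. By \eqref{cascade}, the results are
\[
S_1:=\sum_j\one_{E_j}(G_{j+1}-G_j),\qquad S_2:=\sum_j\one_{E_j}\big(\tfrac13G_{j+1}-\tfrac12G_j\big).
\]
Both have norm at most $K$. Hence $\sum_j\one_{E_j}G_j=2S_1-6S_2$ has norm at most $8K$. Given $f\in X_+$, choose the partition so that $\max_iG_if=G_jf$ on $E_j$. Since $G(\la)\le2G_j$ for $2^j\le\la\le2^{j+1}$, we obtain the first inequality in (M) with $\kappa=16K$.

In the same way, multiplying the entries $(2,2)$ and $(2,1)$ on the right gives $\|\sum_jG_j\one_{E_j}\|\le8K$. Taking adjoints yields the second inequality in (M).
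\end{proof}

\begin{remark}\label{example}
A bounded calculus for $-A$ alone does not imply (M). On $\ell^2$, let $E(t):=\operatorname{diag}(e^{-2^jt})_{j\ge1}$. Let $H$ be Hilbert's bounded matrix, with $H_{jk}=1/(j-k)$ for $j\neq k$ and $H_{jj}=0$. On $\ell^2\oplus\ell^2$ consider
\[
T(t):=\begin{pmatrix}I&0\\H&I\end{pmatrix}\begin{pmatrix}E(t)&0\\0&E(t)\end{pmatrix}\begin{pmatrix}I&0\\-H&I\end{pmatrix}.
\]
This semigroup is similar to a self-adjoint contraction semigroup, so its calculus is bounded. It is positive, since the nonzero entries of its lower left block are $(e^{-2^kt}-e^{-2^jt})/(j-k)\ge0$. For $j\neq k$, the $(j,k)$ entry of the same block of $G(2^j)$ is at least $1/(6|j-k|)$. Testing with $f=(\one_{\{1,\dots,n\}},0)$ and letting $n\to\infty$ shows that (M) fails.
\end{remark}

We now consider three classes of positive perturbations $\mathscr A$ of $A$. In each case $F$ denotes the transfer function of the feedback loop.
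\begin{itemize}
\item[{\bf(P1)}] $\mathscr A=A+P$, where $P\in\calL(D(A),X)$ is positive. Here $F(\la):=PR(\la,A)$.
\item[{\bf(P2)}] $\mathscr A=(A_{-1}+P)|_X$, where $P\in\calL(X,X_{-1})$ is positive. Here $F(\la):=R(\la,A_{-1})P$.
\item[{\bf(P3)}] $X=L^p(\Omega)$ with $1<p<\infty$, and $U$ is a Banach lattice. There are linear maps $A_m:D(A_m)\subset X\to X$ and $L,\Gamma:D(A_m)\to U$, with $L$ surjective, such that
\[
A=A_m|_{\ker L},\qquad\mathscr A=A_m|_{\ker(L-\Gamma)}.
\]
Put $D_\la:=(L|_{\ker(\la-A_m)})^{-1}$, as in \cite{Gr}, and $F(\la):=\Gamma D_\la$. We assume that $D_\la$, $\Gamma R(\la,A)$ and $F(\la)$ are positive for $\la>0$. We also assume that $C:=\Gamma|_{D(A)}$ and $B:=(\la-A_{-1})D_\la$ satisfy \eqref{WC} and \eqref{WB}.
\end{itemize}
The last class is the boundary feedback considered in \cite{El}, with resolvent estimates in place of the well-posedness hypothesis.

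\begin{theorem}\label{perturbation}
Let $A\in\mathcal P(X)$ have property {\rm(M)}, and let $\mathscr A$ be as in {\rm(P1)}, {\rm(P2)} or {\rm(P3)}. Assume that $r(F(\omega))<1$ for some $\omega>0$. Then $\mathscr A-\omega$ belongs to $\mathcal P(X)$ and has property {\rm(M)}. In particular, $\omega-\mathscr A$ has a bounded $H^\infty(\Sigma_\theta)$-calculus for $\pi/2<\theta<\pi$.

If $A$ generates a bounded analytic semigroup, then so does $\mathscr A-\omega$. If in addition $X=L^q$ with $1<q<\infty$, then Corollary \ref{calculus}{\rm(ii)} and Theorem \ref{weiss} apply to $\mathscr A-\omega$.
\end{theorem}

\begin{proof}
By \eqref{taylor}, the expansion of $F(z)$ in powers of $\nu-z$ has positive coefficients for every $\nu>0$. In case (P3), this uses $D_z=D_\nu+(\nu-z)R(z,A)D_\nu$. As in \eqref{dom}, it follows that $|F(z)x|\le F(\omega)|x|$ for $\Re z\ge\omega$. Hence $I-F(z)$ is invertible for these $z$, and
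\[
|(I-F(z))^{-1}x|\le V|x|,\qquad V:=\sum_{n\ge0}F(\omega)^n .
\]
Solving $(z-\mathscr A)x=f$ shows that $R(z,\mathscr A)$ exists. In the three cases it equals, respectively,
\begin{equation}\label{closed}
\begin{gathered}
R(z,A)(I-F(z))^{-1},\qquad(I-F(z))^{-1}R(z,A),\\
R(z,A)+D_z(I-F(z))^{-1}CR(z,A).
\end{gathered}
\end{equation}
Thus, for $\la>0$, the operator $\la R(\la+\omega,\mathscr A)$ is positive. It is dominated by
\[
G(\la)V,\qquad VG(\la),\qquad G(\la)+Q,
\]
respectively, where $Q:=2\sum_jB_jVC_j$. For the last bound, choose $j$ with $2^j\le\la\le2^{j+1}$ and use that $D_\la$ and $CR(\la,A)$ decrease in $\la$. The operator $Q$ is bounded by Lemma \ref{embedding}. Since $V$ and $Q$ are positive and independent of $\la$, both inequalities in (M) carry over to $\mathscr A-\omega$.

The domain of $\mathscr A$ is dense. In case (P1) it equals $D(A)$, and in case (P2) it is the image of $D(A)$ under the isomorphism $V$. In case (P3), density follows from the resolvent bound and the reflexivity of $X$. So $\mathscr A-\omega\in\mathcal P(X)$, and Corollary \ref{calculus}(i) applies.

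Finally, suppose that $\|R(z,A)\|\le K/|z|$ for $\Re z>0$. In case (P3), the resolvent identity at the points $z$ and $|z|$ gives $\|D_z\|\le K'|z|^{-1/p}$ and $\|CR(z,A)\|\le K'|z|^{-1/p'}$. In all three cases, \eqref{closed} then shows that $zR(z+\omega,\mathscr A)$ is bounded for $\Re z>0$. Hence $\mathscr A-\omega$ generates a bounded analytic semigroup.
\end{proof}

\begin{remark}
In case (P1), the analyticity of the perturbed semigroup is the theorem of Arendt and Rhandi \cite{AR}. The new conclusion is the bounded calculus, and here positivity is essential. McIntosh and Yagi \cite{MY} showed that arbitrarily small relatively bounded perturbations can destroy the $H^\infty$-calculus, even on Hilbert spaces.
\end{remark}

\section{Application}\label{Sec5}

Let $\T$ be a positive $C_0$-semigroup on $L^2(\Omega)$ with generator $A$. Assume that $\T$ and $\T^*$ extend to $C_0$-semigroups of contractions on $L^1(\Omega)$. Examples are Dirichlet heat semigroups on arbitrary open sets and transport along measure preserving flows.

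Let $w:\Omega\to(0,\infty)$ be measurable, and put $\sigma:=1/w$. We extend $G(\la)$ and $G(\la)^*$ to nonnegative measurable functions by monotone limits, and we define
\[
[w]_A:=\sup_{\la>0}\big\|G(\la)\sigma\cdot G(\la)^*w\big\|_\infty .
\]
The following estimate uses the fact that the two factors in $\Pi(f,g)$ are taken at the same $\la$.

\begin{proposition}\label{weighted}
Let $\T$ be as above, $[w]_A<\infty$ and $\pi/2<\theta<\pi$. For all $\varphi\in H_0^\infty(\Sigma_\theta)$ and $f\in L^2\cap L^2(w)$,
\[
\|\varphi(-A)f\|_{L^2(w)}\le4K_\theta\,[w]_A\,\|\varphi\|_\infty\|f\|_{L^2(w)} .
\]
\end{proposition}

\begin{proof}
Let $\Omega_n$ increase to $\Omega$, where $\Omega_n$ has finite measure and $w,\sigma$ are bounded on $\Omega_n$. Put $\sigma_n:=\sigma\one_{\Omega_n}$ and $w_n:=w\one_{\Omega_n}$. Let $f,g\ge0$ be bounded and supported in $\Omega_n$. For a finite set $\Lambda\subset(0,\infty)$ put
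\[
f^\sharp:=\max_{\la\in\Lambda}\frac{G(\la)f}{G(\la)\sigma_n},\qquad g^\sharp:=\max_{\la\in\Lambda}\frac{G(\la)^*g}{G(\la)^*w_n}.
\]
Where $f^\sharp>t$, there is $\la\in\Lambda$ with $G(\la)\big((f-t\sigma/2)_+\big)>G(\la)(t\sigma_n/2)$. Lemma \ref{hopf} on $L^1$, with $\mu=0$ and $\ell=\one$, gives
\[
\frac t2\int_{\{f^\sharp>t\}}\sigma_n\le\int(f-t\sigma/2)_+ .
\]
Integration over $t>0$ yields $\int(f^\sharp)^2\sigma_n\le4\int f^2w$. Likewise, $\int(g^\sharp)^2w_n\le4\int g^2\sigma$. Therefore
\[
\int_{\Omega_n}\max_{\la\in\Lambda}\big(G(\la)f\cdot G(\la)^*g\big)\le[w]_A\int_{\Omega_n}f^\sharp g^\sharp\le4[w]_A\|f\|_{L^2(w)}\|g\|_{L^2(\sigma)} .
\]
Letting $n$ and $\Lambda$ increase, we obtain the same bound for $\int\Pi(f,g)$. The claim follows from Theorem \ref{main}, duality and density.
\end{proof}

For example, consider the transport equation $\partial_tz=\partial_xz$ on $\R$, for which $T(t)f(x)=f(x+t)$. Write $\sigma_I$ and $w_I$ for averages over an interval $I$. Sawyer's one-sided characteristic \cite{Sa} is
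\[
[w]_{A_2^+}:=\sup_{x\in\R,\,t>0}\sigma_{[x,x+t]}\,w_{[x-t,x]} .
\]
We have $G(\la)\sigma(x)=\int_0^\infty te^{-t}\sigma_{[x,x+t/\la]}\,dt$, and similarly for $G(\la)^*w$. Hence
\[
[w]_A\le[w]_{A_2^+}\int_0^\infty\!\!\int_0^\infty\max\{t,\tau\}^2e^{-t-\tau}\,dt\,d\tau=\tfrac72[w]_{A_2^+}.
\]
So the one-sided convolution operators $\varphi(-\partial_x)$ have norm at most $14K_\theta[w]_{A_2^+}\|\varphi\|_\infty$ on $L^2(w)$. For this class of operators, this is the linear bound conjectured for one-sided singular integrals in \cite{CHL}.

The linear estimate in \cite{DKP} concerns symmetric semigroups, and its characteristic is built from $T(t)$ instead of $G(\la)$. Proposition \ref{weighted} needs no symmetry. Since the two characteristics differ, we do not claim that it contains the result of \cite{DKP}.

\section{Conclusion}

On a Banach function space with order continuous norm, the functional calculus of a bounded positive semigroup is controlled by the product of its steady states with those of its adjoint. The constant depends only on the sector. The two maximal ergodic inequalities can therefore replace contractivity, and they are exactly what keeps the calculus uniformly bounded when first-order actuators and sensors are attached. For bounded analytic positive semigroups on reflexive $L^p$-spaces that satisfy them, $L^p$-admissibility of positive control and observation operators can be decided on the positive real axis. Analyticity is used in that last result, and we make no claim about admissibility without it.

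\end{document}
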